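# OPTIMAL ESTIMATION OF THE DISCRETIZED DRIFT: THE SMOOTHER COEFFICIENT SETS THE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary scalar diffusion with bounded coefficients, uniformly positive variance and inward drift is observed at a fixed step. Its drift and variance have Hölder exponents $\beta$ and $\gamma$ on a compact interval. We show that the minimax uniform rate for the discretized drift on this interval is $(\ln n/n)^{r/(2r+1)}$, with $r=\max(\beta+2,\gamma+1)$. We also find the rate over the union of two such classes: not knowing which coefficient is the smooth one can cost a power of $n$.

**Keywords:** discretized drift, minimax lower bound, low frequency data, adaptation.

## 1. Introduction

Consider a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a=\sigma^2,$$
observed at times $0,\Delta,\dots,n\Delta$, where $\Delta>0$ is fixed. The best one-step prediction of its increment is the discretized drift
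$$b_\Delta(x)=E(X_\Delta-X_0\mid X_0=x).$$
For bounded Lipschitz coefficients, Arfi and Lecoutre [1] obtained an almost sure uniform rate for a kernel estimate of $b_\Delta$. That rate is always slower than $n^{-1/3}$ (Remark C below). We determine how far it can be improved by any estimator.

The problem can be treated as a regression with mixing data. Hansen [5] and Masry [10] give uniform rates of the form $(\ln n/n)^{p/(2p+1)}$, where $p$ is the smoothness of the regression function. If $b$ and $a$ have exponents $\beta$ and $\gamma$, the smoothness guaranteed for $b_\Delta$ is $p=\min(\beta,\gamma)+2$. The rates of Löffler and Picard [9] for transition densities are also governed by the smoothness of the target.

Gobet, Hoffmann and Reiß [4] used the diffusion structure to find the $L^2$ minimax rates for $b$ and $a$. They work with reflecting boundaries and Sobolev exponents tied by $\gamma=\beta+1$. They remark that their results extend to smoother drifts, and discuss the case where one coefficient is known. Nickl [13] treated reflected diffusions in divergence form, for which the same tie holds. In dimension one he estimates the transition operator at the rate $n^{-(\gamma+1)/(2\gamma+3)}$, and he proves a corresponding lower bound in a Sobolev operator norm.

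Here the process lives on the real line and the exponents are arbitrary. Smoothness is required only on the interval of estimation. The optimal rate corresponds to
$$r(\beta,\gamma)=\max(\beta+2,\gamma+1).$$
For $\beta\le\gamma\le\beta+1$ this equals $p$, and the main point is the lower bound. In every other case $r>p$, so the regression rate is beaten by a power of $n$. If one coefficient is smooth enough, the rate is as close to $n^{-1/2}$ as we wish, even when the other is merely measurable. We also show that this gain can be lost entirely when one does not know which coefficient is smooth.

The upper bound uses no eigenfunctions. It rests on a symmetry of the transition distribution function, which determines the scale function locally. This symmetry is a form of the commutation relation of Hansen and Scheinkman [6], and expresses the reversibility of the dual process of Siegmund [14]. Our main step turns it into a sharp stability inequality (Lemmas 4 and 5).

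The estimator minimizes a multiscale distance, in the spirit of Nemirovski [12]. In the lower bounds we keep the invariant density fixed, as in [4] and [13], and we use the exponential weights of Davies [3] to work on the whole line. For estimation over unions of classes in the white noise model, see Cai and Low [2].

## 2. Main results

Let $C=[0,1]$; any other compact interval reduces to this one by an affine map. Write $\|v\|_J=\sup_J|v|$. For $s>0$ and $k=\lceil s\rceil-1$, put
$$\|v\|_{(s)}=\max\Big\{\|v\|_C,\dots,\|v^{(k)}\|_C,\ \sup_{x\ne y\in C}\frac{|v^{(k)}(x)-v^{(k)}(y)|}{|x-y|^{s-k}}\Big\},$$
and let $\|v\|_{(0)}=\|v\|_C$. These norms are nondecreasing in $s$.

Fix $L\ge2$ and $\beta,\gamma\ge0$. Let $\Sigma(\beta,\gamma)$ be the set of pairs $\theta=(b,a)$ satisfying the following conditions.

**H1.** The functions $b$ and $a$ are Borel, with $|b|\le L$ and $1/L\le a\le L$ on $\mathbb R$.

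**H2.** For $|x|\ge L$, $\;b(x)\operatorname{sign}(x)\le-1/L$.

**H3.** $\|b\|_{(\beta)}\le L$ and $\|a\|_{(\gamma)}\le L$.

**Remarks**

A) Under H1 and H2 there is a unique stationary weak solution. We denote its law by $\mathbb P_\theta$ and its semigroup by $(P_t)$. By Lemma 1 it has a spectral gap, so it is geometrically strong mixing.

B) The classes decrease as either exponent increases. An exponent equal to $0$ imposes nothing beyond H1.

Let $\Phi$ consist of the identity function $\mathrm{id}$ and the indicators $1_{(y,\infty)}$, $y\in C$. A tilde marks the objects attached to $\tilde\theta$. We put
$$d(\theta,\tilde\theta)=\sup_{\varphi\in\Phi}\|\tilde P_\Delta\varphi-P_\Delta\varphi\|_C,\qquad R_n(r)=\Big(\frac{\ln n}{n}\Big)^{r/(2r+1)}.$$
Thus $d$ dominates both $\|\tilde b_\Delta-b_\Delta\|_C$ and the uniform distance between the transition distribution functions on $C\times C$. It is at most $\max(1,2L\Delta)$.

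Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $L$, $\Delta$ and the exponents. Infima over $\hat b$ range over all estimators based on $X_0,X_\Delta,\dots,X_{n\Delta}$.

**Theorem 1.** *Let $r=r(\beta,\gamma)$. There are estimators $\hat\theta_n$ with values in $\Sigma(\beta,\gamma)$ and a constant $K$ such that, for $n\ge3$,*
$$\sup_{\theta\in\Sigma(\beta,\gamma)}\mathbb P_\theta\{d(\hat\theta_n,\theta)>KR_n(r)\}\le Kn^{-2}.$$
*In particular, the discretized drift $\hat b_{\Delta,n}$ of $\hat\theta_n$ satisfies $\|\hat b_{\Delta,n}-b_\Delta\|_C=O(R_n(r))$, almost surely for each $\theta$ in the class, and in mean uniformly over the class.*

**Theorem 2.** *Let $r=r(\beta,\gamma)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat b}\ \sup_{\theta\in\Sigma(\beta,\gamma)}\mathbb P_\theta\{\|\hat b-b_\Delta\|_C\ge cR_n(r)\}\ge\frac12 .$$
*This remains true if the supremum is restricted to $C^\infty$ coefficients whose invariant density is one particular known $C^\infty$ function.*

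Now take two classes $\Sigma_i=\Sigma(\beta_i,\gamma_i)$, $i=1,2$, and put
$$r_i=r(\beta_i,\gamma_i),\qquad \rho=r(\beta_1\wedge\beta_2,\gamma_1\wedge\gamma_2)\le r_1\wedge r_2 .$$
If $\rho=r_1\wedge r_2$, Theorems 1 and 2 show that the minimax rate over $\Sigma_1\cup\Sigma_2$ is $R_n(\rho)$. Otherwise the union is harder than both classes by a power of $n$, and the logarithm disappears.

**Theorem 3.** *If $\rho<r_1\wedge r_2$, then as $n\to\infty$*
$$\inf_{\hat b}\ \sup_{\theta\in\Sigma_1\cup\Sigma_2}\mathbb E_\theta\|\hat b-b_\Delta\|_C\asymp n^{-\rho/(2\rho+1)}.$$

**Corollary.** *A single sequence of estimators can satisfy $\sup_{\theta\in\Sigma_i}\mathbb E_\theta\|\hat b-b_\Delta\|_C=O(R_n(r_i))$ for both $i=1,2$ if and only if $\rho=r_1\wedge r_2$.*

**Remarks**

C) Theorem 3 of [1] gives the rate $\Theta_n=m_n\ln n/(n^{1-\xi}h_n)$, with $\xi>0$, under the constraint $h_n^2=O(\Theta_n)$. Its mixing condition makes $n\alpha_1/m_n^2$ bounded, where the mixing coefficient $\alpha_1$ is positive. Hence $\Theta_n^{3/2}$ is at least of order $n^{\xi-1/2}\ln n$, and $n^{1/3}\Theta_n\to\infty$. For Lipschitz coefficients the optimal rate is $(\ln n/n)^{3/7}$. By Theorem 2, the smoothness of the invariant density assumed in [1] does not improve it.

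D) For $s>1$, each of the classes $\Sigma(1,s+1)$ and $\Sigma(s,1)$ has the rate $(\ln n/n)^{(s+2)/(2s+5)}$. Their union has the rate $n^{-3/7}$, however large $s$ is. Up to a logarithm, the union is as hard as the whole Lipschitz class.

E) The estimator of Theorem 1 depends on $(\beta,\gamma,L)$ and is defined by a search over a finite net. We make no claim about its computational cost, or about the case $\Delta\to0$.

## 3. Preliminary results

We use the following classical facts on scalar diffusions (see [7]). The invariant density is $f=g/a$, where $g$ is proportional to $\exp\int_0^x2b/a$. Thus
$$g=af,\qquad g'=2bf. \tag{3.1}$$
The semigroup is strong Feller and preserves monotone functions. It is self-adjoint on $L^2(f)$, whose scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Its Dirichlet form and generator are
$$\mathcal E(v,w)=\frac12\int gv'w',\qquad Av=\frac{(gv')'}{2f}.$$
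The form is defined on the absolutely continuous $v$ with $v,v'\in L^2(f)$.

Either identity in (3.1) expresses $g$ through $f$ and only one coefficient. This is the origin of the maximum in $r$.

For an interval $J$, with $I$ ranging over its closed subintervals, we put
$$\|v\|_J^*=\sup_{I\subset J}\Big|\int_Iv\Big|,\qquad [v]_{J,\ell}=\sup_{I\subset J,\ |I|=\ell}\ \min_I|v| .$$
Integration by parts gives
$$\|wv\|^*_J\le(\|w\|_J+\operatorname{Var}_Jw)\,\|v\|^*_J, \tag{3.2}$$
where $\operatorname{Var}_J$ is the total variation on $J$.

**Lemma 1.** *The following hold uniformly under H1 and H2.*

*(i) We have $f(x)\lesssim e^{-2|x|/L^2}$ on $\mathbb R$. On $[-1,2]$, $f\asymp g\asymp1$ and $|g'|\lesssim1$. The operator $-A$ has a spectral gap $\lambda_0\gtrsim1$.*

*(ii) For $w$ in the domain of $A$ and $0<\ell\le1$,*
$$g(x)w'(x)=2\langle1_{(-\infty,x]},Aw\rangle, \tag{3.3}$$
$$\|gw'\|_C\lesssim \ell^{-3/2}\|w\|_{L^2(C)}+\ell^{1/2}\|Aw\|_{L^2(C)}. \tag{3.4}$$

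*(iii) If $\|\varphi\|\lesssim1$, then $w_j=A^jP_\Delta\varphi$ and $w_j'$ are bounded and Lipschitz on $C$, with constants that also depend on $j$.*

*Proof:* (i) For $0\le x\le z$, H1 and H2 give $g(z)\lesssim g(x)e^{-2(z-x)/L^2}$, and the symmetric bound holds on the negative half-line. Together with $|g'/g|\le2L^2$ and $\int f=1$, this proves the bounds on $f$ and $g$.

It also gives $\int_x^\infty f\lesssim g(x)$ and $\int_0^x1/g\lesssim1/g(x)$ for $x>0$. Muckenhoupt's inequality [11] states that
$$\int_0^\infty(v-v(0))^2f\le4\sup_{x>0}\Big(\int_x^\infty f\int_0^x\frac1g\Big)\int_0^\infty gv'^2 .$$
Using it on both half-lines yields the gap.

(ii) Since $(gw')'=2fAw$ is integrable, $gw'$ has a limit at $-\infty$. This limit is zero, because $(gw')^2/g$ is integrable and $1/g$ is not. This proves (3.3).

Let $I\subset C$ have length $\ell$. Each outer third of $I$ contains a point where $|w|\lesssim\ell^{-1/2}\|w\|_{L^2(C)}$. Hence $|w'|\lesssim\ell^{-3/2}\|w\|_{L^2(C)}$ at some point of $I$. The oscillation of $gw'$ on $I$ is at most $2\int_If|Aw|$, and (3.4) follows.

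(iii) The spectral theorem bounds $\|w_j\|$ for each $j$. Then (3.4) bounds $w_j'$ on $C$, and hence $w_j$. Finally $(gw_j')'=2fw_{j+1}$ is bounded and $1/g$ is Lipschitz on $C$. ∎

**Lemma 2.** *Under H1 and H2, put*
$$H(x,y)=P_\Delta1_{(y,\infty)}(x),\qquad D(x,y)=g(x)\,\partial_1H(x,y).$$
*On $C^2$, the function $D$ is symmetric, nonnegative, uniformly bounded and uniformly Lipschitz, and $D(x,x)\gtrsim1$. Moreover $V=g\,(P_\Delta\mathrm{id})'\gtrsim1$ on $C$.*

*Proof:* By (3.3) and $\langle1,Aw\rangle=0$,
$$D(x,y)=2\langle1_{(x,\infty)},-AP_\Delta1_{(y,\infty)}\rangle ,$$
which is symmetric. By Lemma 1 it is bounded and Lipschitz in $x$, hence also in $y$. It is nonnegative because $H(\cdot,y)$ is nondecreasing.

Let $v=1_{(x,\infty)}-\int_x^\infty f$, and let $\nu$ be its spectral measure for $-A$. This measure is carried by $[\lambda_0,\infty)$ and has mass $\|v\|^2\gtrsim1$. Replace the jump of $v$ by a linear piece of width $\delta\le1$. The resulting function $v_\delta$ satisfies $\|v-v_\delta\|^2\lesssim\delta$ and $\mathcal E(v_\delta,v_\delta)\lesssim1/\delta$. Therefore
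$$\nu((\Lambda,\infty))\le2\|v-v_\delta\|^2+2\mathcal E(v_\delta,v_\delta)/\Lambda\lesssim\Lambda^{-1/2}$$
on taking $\delta=\Lambda^{-1/2}$. For a large fixed $\Lambda$ we get $\nu([\lambda_0,\Lambda])\gtrsim1$. Hence $D(x,x)=2\int\lambda e^{-\lambda\Delta}\nu(d\lambda)\gtrsim1$.

For $x<x'$ we have
$$P_\Delta\mathrm{id}(x')-P_\Delta\mathrm{id}(x)=\int_{\mathbb R}\big(H(x',y)-H(x,y)\big)\,dy,$$
and the integrand is nonnegative. It follows that $V(x)\ge\int_CD(x,y)\,dy\gtrsim1$. ∎

The next lemma replaces polynomial interpolation when the derivatives carry rough weights.

**Lemma 3.** *Let $v_0,\dots,v_N$ be continuous on a closed interval $J$ of length $h$. Let $m_0,\dots,m_{N-1}$ be Borel with values in $[1/M,M]$. Suppose that $\|v_N\|_J\le\eta h^{-N}$ and*
$$\Big|v_j(x')-v_j(x)-\int_x^{x'}m_jv_{j+1}\Big|\le\eta h^{-j}\qquad(x,x'\in J,\ j<N).$$
*Then $\|v_0\|_J\le K\big([v_0]_{J,3^{-N}h}+\eta\big)$, where $K$ depends only on $N$ and $M$.*

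*Proof:* By scaling, assume $h=1$. Put $\ell_j=3^{j-N}$ and $\mu_j=[v_j]_{J,\ell_j}$. In any interval of length $\ell_{j+1}$, choose $x$ in the first third and $x'$ in the last third, both with $|v_j|\le\mu_j$. The mean value theorem for integrals gives a point between them where $|v_{j+1}|\le M(2\mu_j+\eta)/\ell_j$. By induction, every $\mu_j$ is at most a constant times $\mu_0+\eta$.

We conclude by descending induction from $j=N$, using $\|v_j\|_J\le\mu_j+M\|v_{j+1}\|_J+\eta$. ∎

**Lemma 4.** *Let $r=r(\beta,\gamma)$. There is $h_0\in(0,1)$ with the following property. Let $\theta,\tilde\theta\in\Sigma(\beta,\gamma)$ and $h\le h_0$ satisfy $\|\tilde f-f\|_C^*\le h^r$. For every closed interval $J\subset C$ of length $h$, there is a number $c\asymp1$ such that $G=\tilde g-cg$ satisfies*
$$\|G\|_I^*\lesssim\frac{|I|}{h}\,d(\theta,\tilde\theta)+h^r\qquad\text{for all intervals } I\subset J.$$

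*Proof:* Write $d=d(\theta,\tilde\theta)$. Let $\chi_I$ be the tent function of height one supported on $I$. Choose $c$ so that $q=\tilde g/g-c$ satisfies $\int\chi_Jq=0$. Then $c\asymp1$ and $G=gq$.

*Step 1: averages of $G$.* Put $U=\tilde H-H$, so that $|U|\le d$ on $C^2$. We have
$$\tilde D(x,y)=(c+q(x))D(x,y)+\tilde g(x)\,\partial_1U(x,y).$$
Since $D$ and $\tilde D$ are both symmetric,
$$(q(x)-q(y))D(x,y)=\tilde g(y)\,\partial_1U(y,x)-\tilde g(x)\,\partial_1U(x,y).$$
Multiply by $\chi_I(x)\chi_J(y)$ and integrate over $J^2$. The functions $\chi_I\tilde g$ and $\chi_J\tilde g$ have variation $O(1)$. After one integration by parts in each term, the right-hand side is therefore $O(hd)$.

On the left, fix $x_0\in J$ and write $D=D(x_0,x_0)+D_1$. The constant part contributes $\frac h2D(x_0,x_0)\int\chi_Iq$. On $J^2$, the function $D_1$ is $O(h)$ and has variation $O(h)$ in each variable. By (3.2) it contributes $O(h^2\|q\|_J^*)$. As $D(x_0,x_0)\gtrsim1$, we obtain
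$$\Big|\int\chi_Iq\Big|\lesssim d+h\|q\|_J^*.$$
The function $g-g(x_0)$ is also $O(h)$ on $J$, with variation $O(h)$, and $\|q\|^*_J\lesssim\|G\|^*_J$ by (3.2). Hence
$$\Big|\int\chi_IG\Big|\lesssim d_1:=d+h\|G\|_J^*\qquad(I\subset J). \tag{3.5}$$

*Step 2: the case $r=\beta+2$.* By (3.1),
$$G'=2(\tilde b-cb)f+2\tilde b(\tilde f-f).$$
On $J$, the functions $b$ and $\tilde b$ are within $O(h^\beta)$ of their Taylor polynomials at $x_0$. These polynomials have bounded coefficients, and we take them to be zero if $\beta=0$. By (3.2),
$$\|\tilde b(\tilde f-f)\|_J^*\lesssim h^r+h^{\beta+1}\lesssim h^{r-1}.$$
So there is a polynomial $Q$ of bounded degree such that
$$G(x')-G(x)=\int_x^{x'}2fQ+O(h^{r-1})\qquad(x,x'\in J).$$
Apply Lemma 3 to the sequence $G,Q,Q',\dots,0$, with $m_0=2f$ and the other weights equal to one. By (3.5), $\min_I|G|\lesssim d_1/h$ whenever $|I|\asymp h$. We get $\|G\|_J\lesssim d_1/h+h^{r-1}$.

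*Step 3: the case $r=\gamma+1>\beta+2$.* Now $\gamma>1$, so $\tilde a$ is Lipschitz on $C$. By (3.1), (3.2) and Taylor's formula,
$$G=(\tilde a-ca)f+\tilde a(\tilde f-f)=Qf+G_1,\qquad\|G_1\|_J^*\lesssim h^r,$$
where $Q$ is a polynomial of bounded degree. Then (3.5) gives $|\int\chi_IQf|\lesssim d_1+h^r$. Hence $\min_I|Q|\lesssim d_1/h+h^{r-1}$ whenever $|I|\asymp h$. Lemma 3, applied to $Q$ and its derivatives, gives the same bound for $\|Q\|_J$.

*Step 4.* In both cases we have shown that
$$\|G\|^*_I\lesssim\frac{|I|}h\big(d+h\|G\|_J^*\big)+h^r .$$
For $I=J$ and $h_0$ small enough, this gives $\|G\|_J^*\lesssim d+h^r$. Substituting this bound proves the lemma. ∎

**Lemma 5.** *There is a constant $\tau\in(0,1)$ such that, under the assumptions of Lemma 4,*
$$d(\theta,\tilde\theta)\lesssim\sup_{\varphi\in\Phi}\,[\tilde P_\Delta\varphi-P_\Delta\varphi]_{C,\tau h}+h^r .$$

*Proof:* Let $N=\lceil r\rceil$, $\kappa\in(0,1)$ and $\varphi\in\Phi$. Take a closed interval $I\subset C$ of length $\kappa h$, and an interval $J$ of length $h$ with $I\subset J\subset C$. Let $c$ and $G$ be given by Lemma 4. We compensate for $c$ by a change of time unit, and put
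$$w_j=A^jP_\Delta\varphi,\qquad\tilde w_j=c^{-j}\tilde A^j\tilde P_\Delta\varphi,$$
$$v_{2j}=\tilde w_j-w_j,\qquad v_{2j+1}=c^{-1}\tilde g\tilde w_j'-gw_j' .$$
Differentiation gives
$$v_{2j}'=\frac{v_{2j+1}}g-\frac{\tilde w_j'}{cg}\,G,\qquad v_{2j+1}'=2fv_{2j+2}+2\tilde w_{j+1}(\tilde f-f).$$
By Lemma 1, the factors of $G$ and of $\tilde f-f$ are bounded and Lipschitz. By (3.2) and Lemma 4, the last term of each equation has integral $O(\kappa d+h^r)$ over every subinterval of $I$. Also $\|v_N\|_I\lesssim1\le h^r(\kappa h)^{-N}$. Lemma 3 on $I$ yields
$$\|v_0\|_I\le K\big([v_0]_{C,3^{-N}\kappa h}+\kappa d+h^r\big),$$
where $K\ge1$ does not depend on $\kappa$.

The supremum of the left-hand side over $I$ and $\varphi$ is $d$, which is finite. It remains to choose $\kappa=1/(2K)$ and $\tau=3^{-N}\kappa$. ∎

We next define the fitting criterion. Let $\varepsilon_n=(\ln n/n)^{1/2}$. Let $\mathcal J_n$ be the set of closed intervals of length at least $\varepsilon_n^2$ with endpoints in the grid $\{0,1/n,\dots,1\}$. Let $\Phi_n$ consist of $1$, $\mathrm{id}$ and the functions $1_{(y,\infty)}$ with $y$ in this grid. We put
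$$S_n(J,\varphi)=\frac1n\sum_{i=0}^{n-1}1_J(X_{i\Delta})\varphi(X_{(i+1)\Delta}),\qquad S_\theta(J,\varphi)=\int_JfP_\Delta\varphi,$$
$$T_n(\theta)=\max_{J\in\mathcal J_n,\ \varphi\in\Phi_n}|J|^{-1/2}\,|S_n(J,\varphi)-S_\theta(J,\varphi)| .$$

**Lemma 6.** *There is a constant $K_0$ such that $\mathbb P_\theta\{T_n(\theta)>K_0\varepsilon_n\}\lesssim n^{-2}$, uniformly under H1 and H2.*

*Proof:* We use the following consequence of Theorem 1.1 of Jiang, Sun and Fan [8]. Let $(Y_i)$ be a stationary Markov chain whose transition operator has norm $\lambda<1$ on centered square integrable functions. If $v$ is centered and $|v|\le M$, then
$$\mathbb P\Big\{\Big|\frac1n\sum_{i<n}v(Y_i)\Big|>t\Big\}\le2\exp\Big(-\frac{n(1-\lambda)t^2}{4\,\mathbb Ev(Y_0)^2+10Mt}\Big).$$
For our chain, $\lambda\le e^{-\lambda_0\Delta}$. Take $v=1_JP_\Delta\varphi-S_\theta(J,\varphi)$, which is bounded and has variance $O(|J|)$. Take $t=K\varepsilon_n|J|^{1/2}$, and note that $t\le K|J|$. For $K$ large, the probability is at most $2n^{-5}$. The case $\varphi=1$ shows that, outside an event of this probability, $N_J=\sum_{i<n}1_J(X_{i\Delta})$ is at most $K_1n|J|$.

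It remains to bound $Z=\sum_{i<n}1_J(X_{i\Delta})\xi_i$, where $\xi_i=\varphi(X_{(i+1)\Delta})-P_\Delta\varphi(X_{i\Delta})$. Given the past, $\xi_i$ is centered. It is either bounded, or the sum of a bounded variable and a stochastic integral with bounded integrand. Its conditional Laplace transform at $s$ is therefore at most $e^{K_2s^2}$. Hence $\mathbb E\exp(sZ-K_2s^2N_J)\le1$ for all real $s$, and
$$\mathbb P_\theta\{|Z|>nt,\ N_J\le K_1n|J|\}\le2\exp\Big(-\frac{nt^2}{4K_1K_2|J|}\Big).$$
This is at most $2n^{-5}$ when $t$ is a large multiple of $\varepsilon_n|J|^{1/2}$. A union bound over the $O(n^3)$ pairs $(J,\varphi)$ ends the proof. ∎

The last lemma serves for both lower bounds. Its first part is a version on the real line of the information bounds of [4] and [13].

**Lemma 7.** *Let $\theta=(b,1)$ and $\tilde\theta=(\tilde b,\tilde a)$ satisfy H1 and H2, with $\tilde a\le6/5$. Suppose that they have the same invariant density $f$, and that $1/\tilde g-1/g=\psi'$, where $\psi$ is smooth with compact support in $(0,1)$.*

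*(i) The Kullback divergence of the law of the sample under $\tilde\theta$, relative to its law under $\theta$, is $O(n\int\psi^2)$.*

*(ii) For $x<x'$ in $C$, with $\tilde V\gtrsim1$ as in Lemma 2,*
$$(\tilde b_\Delta-b_\Delta)(x')-(\tilde b_\Delta-b_\Delta)(x)=\tilde V(x)\big(\psi(x')-\psi(x)\big)+O\Big((x'-x)\int|\psi'|\Big).$$

*Proof: Step 1: a perturbation formula.* Put $Bw=\psi gw'$ and $\tilde Bw=\psi\tilde gw'$. The two Dirichlet forms have the same domain. For $v_0,w_0\in L^2(f)$ and $0<s<\Delta$, let $v=\tilde P_sv_0$ and $w=P_{\Delta-s}w_0$. Then
$$\frac{d}{ds}\langle v,w\rangle=\frac12\int(g-\tilde g)v'w'=\frac12\int\psi'\,(\tilde gv')(gw')=-\langle\tilde Av,Bw\rangle-\langle\tilde Bv,Aw\rangle .$$
Thus $\tilde P_\Delta-P_\Delta=-\Gamma-\tilde\Gamma^*$. Here $\Gamma=\int_0^\Delta\tilde A\tilde P_sBP_{\Delta-s}\,ds$, as a weak improper integral, and $\tilde\Gamma$ is obtained by exchanging the two models. Integration by parts in $s$ on $(0,\Delta/2)$ gives
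$$\Gamma=\tilde P_{\Delta/2}BP_{\Delta/2}-BP_\Delta+\int_0^{\Delta/2}\tilde P_sBAP_{\Delta-s}\,ds+\int_{\Delta/2}^\Delta\tilde A\tilde P_sBP_{\Delta-s}\,ds. \tag{3.6}$$
The next step shows that these two integrals converge absolutely.

*Step 2: weighted bounds.* For $\lambda\in\mathbb R$ and $\Lambda\ge1$, let $\omega(x)=\lambda\max(-\Lambda,\min(x,\Lambda))$. For an operator $T$, write $T^\omega=e^\omega Te^{-\omega}$. The bounds of this step hold for both models.

Let $\operatorname{Re}z>0$ and $v=P_{tz}^\omega v_0$. Then
$$\frac d{dt}\|v\|^2=-\operatorname{Re}\Big(z\int g\big(|v'|^2-\omega'^2|v|^2+2i\omega'\operatorname{Im}(v'\bar v)\big)\Big)\le\frac65\,\frac{|z|^2}{\operatorname{Re}z}\,\lambda^2\|v\|^2 .$$
Hence $\|P_z^\omega\|\le\exp\big(3\lambda^2|z|^2/(5\operatorname{Re}z)\big)$. On the circle $|z-t|=t/4$ we have $|z|^2/\operatorname{Re}z\le5t/4$. Cauchy's formula gives
$$\|(A^jP_t)^\omega\|\lesssim t^{-j}e^{3\lambda^2t/4},\qquad j=0,1,2.$$
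On $C$ we have $|\omega|\le|\lambda|$. So (3.4) with $\ell=(t/\Delta)^{1/2}$ gives, for $j=0,1$ and $t\le\Delta$,
$$|(BA^jP_t)^\omega v_0(x)|\lesssim|\psi(x)|\,t^{-j-3/4}e^{2|\lambda|+3\lambda^2t/4}\|v_0\| .$$
The Hilbert–Schmidt norm of $(BA^jP_t)^\omega$ is therefore at most a constant times $\|\psi\|_{L^2(C)}\,t^{-j-3/4}e^{2|\lambda|+3\lambda^2t/4}$. Insert these bounds in (3.6), and use $(\tilde\Gamma^*)^\omega=(\tilde\Gamma^{-\omega})^*$. Since $t^{-3/4}$ is integrable at zero,
$$\|(\tilde P_\Delta-P_\Delta)^\omega\|_{HS}\lesssim\|\psi\|_{L^2(C)}\,e^{2|\lambda|+3\lambda^2\Delta/4}. \tag{3.7}$$

*Step 3: proof of (i).* Let $k(x,y)$ be the kernel of $\tilde P_\Delta-P_\Delta$ with respect to $f(y)dy$. Square (3.7) and let $\Lambda\to\infty$, using Fatou's lemma. Then multiply by $e^{-5\lambda^2\Delta/3}$ and integrate over $\lambda\in\mathbb R$. We obtain
$$\iint k(x,y)^2e^{3(x-y)^2/(5\Delta)}f(x)f(y)\,dx\,dy\lesssim\int\psi^2. \tag{3.8}$$

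Let $p(x,y)$ be the transition density of $\theta$ at time $\Delta$. By Girsanov's formula, it equals the Brownian transition density times
$$\mathbb E\exp\Big(\int_0^\Delta b(Y_t)\,dY_t-\frac12\int_0^\Delta b(Y_t)^2dt\Big),$$
where $Y$ is a Brownian bridge from $x$ to $y$. The bridge has drift $(y-Y_t)/(\Delta-t)$, whose mean absolute value is at most $|y-x|/\Delta+(\Delta-t)^{-1/2}$. Jensen's inequality gives
$$p(x,y)\gtrsim e^{-(x-y)^2/(2\Delta)-L|x-y|}\gtrsim e^{-3(x-y)^2/(5\Delta)}.$$
The initial laws agree, and the Kullback divergence is at most the $\chi^2$ divergence. By the chain rule, the divergence between the samples is at most
$$n\iint f(x)\,\frac{k(x,y)^2f(y)^2}{p(x,y)}\,dx\,dy .$$
As $f$ is bounded, (i) follows from (3.8).

*Step 4: proof of (ii).* Itô's formula gives $A\,\mathrm{id}=b$. By (3.3), $V(x)=2\langle1_{(-\infty,x]},P_\Delta b\rangle$. Using (3.1), we get
$$\tilde V(x)-V(x)=2\langle1_{(-\infty,x]},(\tilde P_\Delta-P_\Delta)b\rangle+\int\big(\tilde P_\Delta1_{(-\infty,x]}\big)\,(\tilde g-g)' .$$
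The first term is $O(\int|\psi'|)$ by (3.7) with $\lambda=0$. So is the second, by an integration by parts, Lemma 1(iii) and $\tilde g-g=-g\tilde g\psi'$. Finally,
$$(\tilde b_\Delta-b_\Delta)'=\frac{\tilde V}{\tilde g}-\frac Vg=\tilde V\psi'+\frac{\tilde V-V}{g}.$$
Integrating from $x$ to $x'$ proves (ii), because $\tilde V$ is Lipschitz. ∎

## 4. Proofs of theorems

### 4.1 Proof of theorem 1

The vectors $(|J|^{-1/2}S_\theta(J,\varphi))_{J\in\mathcal J_n,\varphi\in\Phi_n}$, for $\theta\in\Sigma(\beta,\gamma)$, form a bounded subset of a finite-dimensional space. Choose finitely many parameters in the class whose vectors form an $\varepsilon_n$-net of this set in the maximum norm. Let $\hat\theta_n$ be the first minimizer of $T_n$ among them. By Lemma 6, with probability $1-O(n^{-2})$, both $T_n(\theta)$ and $T_n(\hat\theta_n)$ are at most $(K_0+1)\varepsilon_n$.

It is therefore enough to prove the following implication, for large $n$ and all $\theta,\tilde\theta\in\Sigma(\beta,\gamma)$:
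$$T_n(\theta)\vee T_n(\tilde\theta)\le(K_0+1)\varepsilon_n\ \Longrightarrow\ \|\tilde f-f\|_C^*\lesssim\varepsilon_n\ \text{ and }\ d(\theta,\tilde\theta)\lesssim R_n(r). \tag{4.1}$$

Under its hypothesis,
$$|S_{\tilde\theta}(J,\varphi)-S_\theta(J,\varphi)|\lesssim\varepsilon_n|J|^{1/2}$$
for every interval $J\subset C$ and every $\varphi\in\Phi\cup\{1\}$. Indeed, if $|J|\le3\varepsilon_n^2$, each term is $O(|J|)$. Otherwise we move the endpoints of $J$ inward to the grid and, if $\varphi$ is an indicator, move its threshold to the grid. This changes each term by $O(1/n)$, since the invariant densities are bounded.

The case $\varphi=1$ gives $\|\tilde f-f\|_J^*\lesssim\varepsilon_n|J|^{1/2}$, which contains the first conclusion.

Take $h=(\ln n/n)^{1/(2r+1)}$, so that $h^r=R_n(r)=\varepsilon_nh^{-1/2}$. Then $\|\tilde f-f\|^*_C\le h^r$ for large $n$. For $|J|=\tau h$, Lemma 1 and (3.2) give
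$$\Big|\int_Jf\,(\tilde P_\Delta\varphi-P_\Delta\varphi)\Big|\le|S_{\tilde\theta}(J,\varphi)-S_\theta(J,\varphi)|+\Big|\int_J(\tilde f-f)\tilde P_\Delta\varphi\Big|\lesssim\varepsilon_nh^{1/2}.$$
Hence $\min_J|\tilde P_\Delta\varphi-P_\Delta\varphi|\lesssim h^r$, and Lemma 5 proves (4.1).

The remaining values of $n$ are covered by increasing $K$. The almost sure bound follows from the Borel–Cantelli lemma, and the bound in mean from the boundedness of $d$. ∎

### 4.2 Proof of theorem 2

Fix a smooth function $b_0$ with $|b_0|\le1$, equal to $0$ on $[-1,1]$ and to $-\operatorname{sign}(x)$ for $|x|\ge2$. The pair $\theta_0=(b_0,1)$ belongs to every class. Its invariant density $f_0$ is smooth, and constant on $C$. Fix also a smooth function $\Psi$ with compact support in $(-1,1)$ and $\Psi(0)=1$.

Let $h=(\ln n/n)^{1/(2r+1)}$ and $M=\lfloor1/(2h)\rfloor$, and let $\delta>0$ be a small constant. For $1\le k\le M$, put $x_k=(2k-1)h$ and
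$$\psi_k(x)=\delta h^r\,\Psi\Big(\frac{x-x_k}h\Big),\qquad a_k=\frac1{1+\psi_k'},\qquad b_k=b_0+\frac{a_k'}2 .$$
By scaling, $\|a_k-1\|_{(r-1)}+\|b_k\|_{(r-2)}\lesssim\delta$. We have $r-1\ge\gamma$ and $r-2\ge\beta$. So for small $\delta$, the pair $\theta_k=(b_k,a_k)$ lies in $\Sigma(\beta,\gamma)$, and $a_k\le6/5$.

Since $b_0$ vanishes wherever $a_k\neq1$, we have $(a_kf_0)'=2b_kf_0$. Thus $\theta_k$ has invariant density $f_0$, and $1/g_k-1/g_0=\psi_k'/f_0(0)$. Lemma 7 therefore applies to $\theta_0$ and $\theta_k$.

By part (i), the divergence is $O(n\delta^2h^{2r+1})=O(\delta^2\ln n)$. For small $\delta$ and large $n$, this is at most $\frac1{10}\ln M$.

Now let $k\ge1$ and $l\in\{0,\dots,M\}$ be distinct. By part (ii), the difference between the discretized drifts of $\theta_k$ and $\theta_l$ has an increment over $[x_k-h,x_k]$ of at least $c_1\delta h^r-O(\delta h^{r+1})$, with $c_1>0$. So for some $c>0$ and large $n$, the $M+1$ discretized drifts are at mutual distance at least $2ch^r$ on $C$.

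Theorem 2.5 of Tsybakov [15] applies to $M+1$ hypotheses that are $2s$-separated and whose mean divergence from the first is at most $\alpha\ln M$, with $0<\alpha<1/8$. It states that any estimator errs by at least $s$, under one of them, with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\alpha-\sqrt{2\alpha/\ln M}\Big).$$
For $\alpha=1/10$ this tends to $4/5$. ∎

### 4.3 Proof of theorem 3

Put $h=n^{-1/(2\rho+1)}$, so that $h^\rho=(nh)^{-1/2}$ is the announced rate.

*Lower bound.* Since $\rho<r_1\wedge r_2$, neither pair of exponents dominates the other. We may assume $\beta_1<\beta_2$ and $\gamma_2<\gamma_1$. Then $\rho=\max(\beta_1+2,\gamma_2+1)$. With $b_0$, $f_0$ and $\Psi$ as in 4.2, put
$$\psi(x)=\delta h^\rho\,\Psi\Big(\frac{x-1/2}h\Big),\qquad\theta=\Big(b_0-\frac{\psi''}{2(1+\psi')},\ 1\Big),\qquad\tilde\theta=(b_0,\ 1+\psi').$$
The first model has a bump in its drift only, and the second in its variance only. We have $\|b\|_{(\rho-2)}+\|\tilde a-1\|_{(\rho-1)}\lesssim\delta$. So for small $\delta$ and large $n$, $\theta\in\Sigma_1$, $\tilde\theta\in\Sigma_2$ and $\tilde a\le6/5$.

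By (3.1), both models have the invariant density $f=zf_0/(1+\psi')$, where $z\asymp1$ is a normalizing constant. Moreover $g=f$ and $\tilde g=zf_0$, so that
$$\frac1{\tilde g}-\frac1g=-\frac{\psi'}{zf_0(0)} .$$
By Lemma 7(i), the divergence between the samples is $O(\delta^2)$. We fix $\delta$ so that it is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Lemma 7(ii) on $[1/2-h,1/2]$ gives $\|\tilde b_\Delta-b_\Delta\|_C\gtrsim h^\rho$ for large $n$. Under one of the two models, any estimator errs by at least half this distance with probability at least $1/4$.

*Upper bound.* Both classes lie in $\Sigma(\beta_1\wedge\beta_2,\gamma_1\wedge\gamma_2)$. We use Lemma 5 and (4.1) for this larger class.

Let $m=\lfloor n/2\rfloor$. Compute the estimators $\hat\theta^1\in\Sigma_1$ and $\hat\theta^2\in\Sigma_2$ of 4.1 from $X_0,\dots,X_{m\Delta}$. Denote their invariant densities by $\hat f^k$ and their transition operators by $\hat P^k$. We keep one of the two, according to the following rule.

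(a) If $\|\hat f^1-\hat f^2\|_C^*>h^\rho$, keep the one with the smaller value of $T_m$.

(b) Otherwise let $\mu=\sup_{\varphi\in\Phi}[\hat P^1\varphi-\hat P^2\varphi]_{C,\tau h}$. Choose $\varphi\in\Phi$ and an interval $J\subset C$ of length $\tau h$ on which $|\hat P^1\varphi-\hat P^2\varphi|\ge\mu/2$. Keep the estimator with the smaller value of $|Z_k|$, where
$$Z_k=\sum_{i=m}^{n-1}1_J(X_{i\Delta})\big(\varphi(X_{(i+1)\Delta})-\hat P^k\varphi(X_{i\Delta})\big).$$

The pair $(\hat\theta^1,\hat\theta^2)$ takes finitely many values, so the choice of $(J,\varphi)$ is measurable.

Suppose that $\theta\in\Sigma_1$; the other case is symmetric. Let $\Omega_n$ be the event that the bound of Lemma 6 holds for both halves of the sample. Its complement has probability $O(n^{-2})$, and contributes $O(n^{-2})$ to the risk. On $\Omega_n$, since $r_1>\rho$,
$$d(\hat\theta^1,\theta)\lesssim R_m(r_1)\lesssim h^\rho .$$

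On $\Omega_n$ and for large $n$, rule (a) can only keep $\hat\theta^1$. Indeed, $T_m(\hat\theta^2)\le T_m(\hat\theta^1)$ would give $\|\hat f^1-\hat f^2\|^*_C\lesssim\varepsilon_m=o(h^\rho)$ by (4.1).

In case (b), let $N_J=\sum_{i=m}^{n-1}1_J(X_{i\Delta})$, and define $Z$ like $Z_k$ with the true operator $P_\Delta$. In case (a), set $N_J=Z=0$. On $\Omega_n$, comparison with inner and outer grid intervals shows that every interval of $C$ of length $\tau h$ is visited $\asymp nh$ times in the second half. Since $(J,\varphi)$ depends only on the first half, $Z$ is a sum of martingale differences. Therefore
$$\mathbb E_\theta Z^2\lesssim\mathbb E_\theta N_J\lesssim nh .$$

If $\mu>0$, the continuous function $\hat P^1\varphi-\hat P^2\varphi$ has constant sign on $J$. Hence $|Z_1-Z_2|\ge N_J\mu/2$. When rule (b) keeps $\hat\theta^2$, it follows that
$$N_J\mu/2\le2|Z_1|\le2|Z|+2N_J\,d(\hat\theta^1,\theta).$$
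In that case Lemma 5 gives, on $\Omega_n$,
$$d(\hat\theta^2,\theta)\lesssim d(\hat\theta^1,\theta)+\mu+h^\rho\lesssim h^\rho+\frac{|Z|}{nh}.$$
The last term has mean $O((nh)^{-1/2})=O(h^\rho)$. The discretized drift of the selected estimator therefore has the required risk. ∎

### 4.4 Proof of corollary

If $\rho<r_1\wedge r_2$, then $R_n(r_1\wedge r_2)=o(n^{-\rho/(2\rho+1)})$, and Theorem 3 excludes such estimators.

Conversely, suppose that $\rho=r_1\le r_2$. Compute the estimators $\hat\theta^1$ and $\hat\theta^2$ of 4.1 from the whole sample. Keep $\hat\theta^2$ if $T_n(\hat\theta^2)\le(K_0+1)\varepsilon_n$, and keep $\hat\theta^1$ otherwise. By Lemma 6, it suffices to work on the event $T_n(\theta)\le K_0\varepsilon_n$.

If $\theta\in\Sigma_2$, then $\hat\theta^2$ is kept, and its error is $O(R_n(r_2))$ by (4.1).

If $\theta\in\Sigma_1$, the estimator kept satisfies $T_n\le(K_0+1)\varepsilon_n$ in either case. Like $\theta$, it belongs to $\Sigma(\beta_1\wedge\beta_2,\gamma_1\wedge\gamma_2)$. By (4.1) for this class, its error is $O(R_n(\rho))=O(R_n(r_1))$. ∎
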